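# A Short Consistency Proof for Varying Coefficient Models with an Unspecified Link

Claude

*Autonomous unpublished manuscript*

We give a short proof that the localized least squares estimator of Kuruwita, Kulasekera & Gallagher (2011) is consistent. The assumptions are those the original proof uses, some in weakened form: bounded covariates and parameter set, a smooth link and coefficients, a locally bounded second moment, continuity in the index variable, an expected kernel denominator bounded away from zero, a well separated minimum, and vanishing bandwidths with $nh_1^2h_2/\log n\to\infty$. The proof bounds the total variation of the fitted link, and so never needs its limit at a wrong parameter value.

## 1 Estimation Method

Let $(Y_i,X_i,U_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X,U)\in\mathbb R\times\mathbb R^p\times[0,1]$, where

$$Y=g\{\beta(U)^TX\}+\epsilon,\qquad E(\epsilon\mid U,X)=0, \tag{1}$$

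and both $g$ and $\beta$ are unknown. Fix $u_0\in[0,1]$. The target is $\theta_0=\beta(u_0)$. For $\theta$ in a parameter set $\Theta$, put

$$A_n(t,\theta)=\frac1{nh_1h_2}\sum_{j=1}^nY_j\,K_1\Big(\frac{\theta^TX_j-t}{h_1}\Big)K_2\Big(\frac{U_j-u_0}{h_2}\Big).$$

Let $B_n$ be the same sum without the factors $Y_j$, and let $\hat g=A_n/B_n$, with $0/0=0$. The estimator $\hat\theta$ minimizes

$$M_n(\theta)=\frac1{nh_2}\sum_{i=1}^n\{Y_i-\hat g(\theta^TX_i,\theta)\}^2K_2\Big(\frac{U_i-u_0}{h_2}\Big). \tag{2}$$

This method is due to Kuruwita et al. (2011). The result reproved here is Theorem 1 of the technical manuscript on its consistency, which we call *the source*. Labels C1–C9 refer to that manuscript.

The source follows Ichimura (1993). It proves that $\hat g(t,\theta)$ converges uniformly in $(t,\theta)$, substitutes the limit into (2), and applies a second uniform law of large numbers to the result. Shorter treatments keep this plan. Lopez (2008, Theorem 3.1), for example, starts from uniform convergence of the link estimator and Hölder continuity of its limit in $\theta$. Such convergence can be obtained from general theorems like those of Einmahl & Mason (2005).

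Our argument is that a curve of small total variation cannot overfit. The fitted link has variation $O_p(1/h_1)$, while sample and population differ by $o_p(h_1)$ on half-spaces. Hence the sample and population risks of the fitted link agree, whatever its shape. No truncation, partition into cubes, kernel bias expansion or second uniform law is needed.

The ingredients are classical. Bounding a kernel error by the variation of the kernel times a distribution function error goes back to Nadaraya (1965); see also Schuster (1969). The half-space bound is that of Vapnik & Chervonenkis (1971). Estimating the regression function first and extracting the index afterwards is familiar from least squares over a fixed class of links, as in Balabdaoui, Durot & Jankowski (2019). What we add is to apply Nadaraya's bound a second time, to the fitted ratio $A_n/B_n$ itself.

Section 2 establishes the bounds on the link estimator, and Section 3 deduces consistency.

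## 2 Bounds for the Link Function Estimator

Let $\mathcal X$ be the support of $X$ and put $T_\theta=\{\theta^Tx:x\in\mathcal X\}$. Write $P_u$ for the law of $(X,Y)$ given $U=u$, under which $X\in\mathcal X$ and $E(Y\mid X)=g\{\beta(u)^TX\}$. Put $P=P_{u_0}$. We write $PF$ for $\int F\,dP$ and $V(\phi)$ for the total variation of $\phi$ on $\mathbb R$.

Each condition below is followed by its origin in the source.

**A1:** The sets $\mathcal X$ and $\Theta$ are bounded, $\theta_0\in\Theta$, and $g$ and $\beta$ are continuously differentiable.

This is contained in C1, C2 and C6.

**A2:** The density $f_U$ of $U$ is continuous and positive at $u_0$, and $P_uY^2$ is bounded for $u$ near $u_0$.

This follows from C9.

**A3:** The kernels are bounded symmetric densities vanishing outside $[-1,1]$, and $V(K_1)<\infty$.

This follows from C7.

**A4:** $h_1\to0$, $h_2\to0$ and $nh_1^2h_2/\log n\to\infty$.

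In C5, $h_j\sim n^{-\delta_j}$ with $\delta_j>0$. The moment threshold in C6 has denominator $1-3\delta_1-\delta_2$, which we take to be positive. Then $2\delta_1+\delta_2<1$, which gives A4. Some such restriction is necessary. Take $(\delta_1,\delta_2)=(1/5,19/20)$, $K_1(0)>0$ and bounded densities. The expected number of pairs of observations sharing a kernel window is $O(n^2h_1h_2^2)\to0$, so any fixed $\theta$ has $M_n(\theta)=0$ with probability tending to one.

**A5:** $EB_n(t,\theta)$ is bounded away from zero, uniformly over $\theta\in\Theta$, $t\in T_\theta$ and large $n$.

This is the use the source makes of C8. It identifies the uniform limit of $EB_n$ with the density $f_{\theta^TX,U}(t,u_0)$, which C8 bounds below. At the ends of an interval $T_\theta$, or of $[0,1]$, a symmetric kernel keeps half its mass, so A5 holds there too.

**A6:** For $k=0,1$, $P_uY^k\phi(\theta^TX)\to PY^k\phi(\theta^TX)$ as $u\to u_0$, uniformly over $\theta\in\Theta$ and measurable $\phi$ with $|\phi|\le1$.

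Within the proof of its Lemma 1, the source assumes uniformly bounded derivatives for $q_k(t,u)=E(Y^k\mid\theta^TX=t,U=u)f_{\theta^TX,U}(t,u)$. This implies A6, because $P_uY^k\phi(\theta^TX)=\int\phi(t)q_k(t,u)\,dt/f_U(u)$ and the range of $t$ is bounded.

**A7:** For each $r>0$, the function
$$D(\theta)=\inf_\phi P\{g(\theta_0^TX)-\phi(\theta^TX)\}^2$$
is bounded away from zero on $\{\theta\in\Theta:\|\theta-\theta_0\|\ge r\}$. The infimum is over measurable $\phi$.

In the source's notation $D(\theta)=M(\theta)-M(\theta_0)$. Thus A7 is the well separated minimum stated under C3 and invoked in its proof of Theorem 1. The normalization in C3 cannot supply this alone: if $X=(S,\pm S)$ and $g(t)=t^2$, then $(3/4,1/4)$ and $(1/4,3/4)$ give the same regression function. Lemma 3 derives A7 from the usual design condition.

Condition C4 and the derivative bounds in C8 are not used. Throughout, $n$ is large and $C$ denotes constants free of $n$, $t$ and $\theta$. Define

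$$z_n=EK_2\Big(\frac{U-u_0}{h_2}\Big),\qquad w_i=\frac1{nz_n}K_2\Big(\frac{U_i-u_0}{h_2}\Big),\qquad \mathbb P_nF=\sum_{i=1}^nw_iF(X_i,Y_i).$$

By A2 and A3, $z_n/h_2$ stays between two positive constants. The mean measure $\bar P_n=E\mathbb P_n$ is a probability mixture of the laws $P_u$ with $|u-u_0|\le h_2$. Put

$$\Delta_n=\max_{k=0,1}\ \sup_H\big|(\mathbb P_n-\bar P_n)Y^k1_H(X)\big|,$$

where $H$ ranges over open and closed half-spaces, including $\emptyset$ and $\mathbb R^p$. Half-spaces with rational coefficients give the same supremum, so $\Delta_n$ is measurable.

**Lemma 1** *Under A2–A4, $\Delta_n=o_p(h_1)$. Moreover, for $k=0,1$, all $\theta$, and all $\phi$ with bounded variation and bounded support,*

$$\big|(\mathbb P_n-\bar P_n)Y^k\phi(\theta^TX)\big|\le V(\phi)\,\Delta_n. \tag{3}$$

**PROOF:** Let $s_1,\ldots,s_n$ be independent random signs. We use three textbook facts (van der Vaart & Wellner, 1996, Lemma 2.3.1; Devroye & Lugosi, 2001, Chapters 2 and 4).

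- For independent identically distributed $Z_i$ and a countable class of integrable functions, $E\sup_F|\sum_i\{F(Z_i)-EF(Z_i)\}|\le2E\sup_F|\sum_is_iF(Z_i)|$.
- For $N$ vectors $v\in\mathbb R^n$ of length at most $R$, $E\max_v|\sum_is_iv_i|\le R\{2\log(2N)\}^{1/2}$.
- Half-spaces cut at most $(n+1)^{p+1}$ subsets out of $n$ points in $\mathbb R^p$.

Apply the first, and then the other two conditionally on the data. This gives

$$E\Delta_n\le C(\log n)^{1/2}\Big\{E\sum_iw_i^2(1+Y_i^2)\Big\}^{1/2}\le C\Big\{\frac{\log n}{nz_n}\,\bar P_n(1+Y^2)\Big\}^{1/2}=o(h_1).$$

For (3), write $\phi=\phi_1-\phi_2$, where $\phi_j$ is nondecreasing with values in $[0,V_j]$ and $V_1+V_2=V(\phi)$. Then $\phi_j(\theta^Tx)=\int_0^{V_j}1\{\phi_j(\theta^Tx)>y\}\,dy$, and each indicator is that of a half-space. Fubini's theorem gives (3). ∎

Inequality (3) holds for all $\phi$ at once, so $\phi$ may depend on the data.

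**Lemma 2** *Under A1–A5, with probability tending to one, the following holds for all $\theta\in\Theta$. The restriction of $\hat g(\cdot,\theta)$ to $T_\theta$ extends to a function $\tilde g_\theta$ on $\mathbb R$, with bounded support, such that*

$$|\tilde g_\theta|\le C,\qquad V(\tilde g_\theta)\le C\,\mathbb P_n(1+|Y|)/h_1, \tag{4}$$

$$\sup_{t\in T_\theta}|\tilde g_\theta(t)-g(t)|\le C\big(\|\theta-\theta_0\|+h_1+h_2+\Delta_n/h_1\big). \tag{5}$$

**PROOF:** Put $\kappa_t(x)=h_1^{-1}K_1\{(\theta^Tx-t)/h_1\}$, $a(t)=\mathbb P_nY\kappa_t$ and $b(t)=\mathbb P_n\kappa_t$, so that $\hat g=a/b$. Let $\bar a$ and $\bar b$ be their expectations. By Lemma 1,

$$|a-\bar a|\le e_n,\qquad|b-\bar b|\le e_n,\qquad\text{where } e_n=V(K_1)\Delta_n/h_1=o_p(1).$$

By A5 there is a constant $c>0$, free of $\theta$, with $\bar b\ge2c$ on $T_\theta$. Work on the event $e_n\le c$. Then $b\ge c$ on $T_\theta$, so

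$$\tilde g_\theta=a/\max(b,c)$$

is an extension with bounded support.

By (1), wherever $\bar b(t)>0$ the ratio $\bar a(t)/\bar b(t)$ is a weighted average of values $g\{\beta(u)^Tx\}$ with $x\in\mathcal X$, $|u-u_0|\le h_2$ and $|\theta^Tx-t|\le h_1$. By A1 these values are bounded and lie within $Cd$ of $g(t)$, where $d=\|\theta-\theta_0\|+h_1+h_2$. Hence $|\bar a|\le C\bar b$ and $|\bar a-g\bar b|\le Cd\,\bar b$. Replacing $\bar a,\bar b$ by $a,b$ gives

$$|a|\le C(b+e_n)\ \text{ on }\mathbb R,\qquad|a-gb|\le C(d\,b+e_n)\ \text{ on }T_\theta.$$

Division by $\max(b,c)$ yields $|\tilde g_\theta|\le C$ and (5). Finally,

$$c\,|\tilde g_\theta(t)-\tilde g_\theta(s)|\le|a(t)-a(s)|+|\tilde g_\theta(s)|\,|b(t)-b(s)|.$$

Since $a$ and $b$ are weighted sums of translates of the scaled kernel, $V(a)+V(b)\le V(K_1)\mathbb P_n(1+|Y|)/h_1$. This proves (4). ∎

**Remark 1** At one point the source adds a constant $c_n$ to $B_n$. Any nonnegative $c_n\to0$ is covered: it adds $O(c_n)$ to $e_n$ and to the bound in (5), and leaves $V(b)$ unchanged.

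## 3 Consistency of the Coefficient Estimator

**THEOREM 1** *Assume A1–A7. Let $\hat\theta\in\Theta$ minimize (2), or merely satisfy $M_n(\hat\theta)\le M_n(\theta_0)+o_p(1)$. Then $\hat\theta\to\theta_0$ in probability. In addition, $\sup_{t\in T_{\hat\theta}}|\hat g(t,\hat\theta)-g(t)|\to0$ in probability.*

**PROOF:** Work on the event of Lemma 2, and put $f_\theta(x)=\tilde g_\theta(\theta^Tx)$ and $\mu(x)=g(\theta_0^Tx)$. Since $\theta^TX_i\in T_\theta$, we have $(h_2/z_n)M_n(\theta)=\mathbb P_n(Y-f_\theta)^2$.

The variable $\mathbb P_n(1+|Y|)$ has bounded mean by A2. So (4) shows that $\tilde g_\theta$ and $\tilde g_\theta^2$ are bounded and have variation $O_p(1/h_1)$, uniformly in $\theta$. Therefore, uniformly in $\theta$,

$$\begin{aligned}
(h_2/z_n)M_n(\theta)-\mathbb P_nY^2&=\mathbb P_n(f_\theta^2-2Yf_\theta)\\
&=\bar P_n(f_\theta^2-2Yf_\theta)+o_p(1)&&\text{by Lemma 1}\\
&=P(f_\theta^2-2Yf_\theta)+o_p(1)&&\text{by A6}\\
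&=P(f_\theta-\mu)^2-P\mu^2+o_p(1)&&\text{by (1).}
\end{aligned}$$

Subtract this identity at $\theta_0$ from the identity at $\hat\theta$. The terms $\mathbb P_nY^2$ and $P\mu^2$ cancel, and we obtain

$$D(\hat\theta)\le P(f_{\hat\theta}-\mu)^2\le P(f_{\theta_0}-\mu)^2+o_p(1)=o_p(1).$$

The first inequality holds because $f_{\hat\theta}$ is a function of $\hat\theta^Tx$, and the last step is (5) at $\theta_0$. Now A7 gives $\hat\theta\to\theta_0$ in probability, and (5) at $\hat\theta$ gives the second claim. ∎

The theorem is now proved. For completeness we verify A7 under the usual design condition, by a translation argument in the spirit of the identification results of Ichimura (1993) and Lin & Kulasekera (2007).

**Lemma 3** *Assume A1, with $\Theta$ a compact subset of $\{\theta:\sum_k\theta_k=1\}$ or of $\{\theta:\|\theta\|=1,\ \theta_1>0\}$. Suppose there is an open ball in $\mathbb R^p$ on which $X$ has a positive density under $P$ and $\mu(x)=g(\theta_0^Tx)$ is not constant. Then A7 holds.*

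**PROOF:** Choose a smaller ball $O$, of radius $2\rho$, on which $g'(\theta_0^Tx)\ne0$. If A7 fails, there are $\theta_j\to\theta_*\ne\theta_0$ in $\Theta$ and functions $\phi_j$ such that $r_j(x)=\mu(x)-\phi_j(\theta_j^Tx)$ tends to zero in $L^2(P)$. Hence $r_j\to0$ in Lebesgue measure on $O$.

By the normalization, $\theta_0$ is not a multiple of $\theta_*$. Let $v_j$ be the projection of $\theta_0$ onto $\theta_j^\perp$, rescaled to length $\rho$. Then $v_j\to v$ with $\theta_0^Tv>0$. On the concentric ball of radius $\rho$,

$$\mu(x+v_j)-\mu(x)=r_j(x+v_j)-r_j(x).$$

The right side tends to zero in measure, by translation invariance. The left side tends pointwise to $\mu(x+v)-\mu(x)$, which is nowhere zero by the mean value theorem. This is a contradiction. ∎

## References

Balabdaoui, F., Durot, C. & Jankowski, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli* **25**, 3276–3310. arXiv:1610.06026.

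Devroye, L. & Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Einmahl, U. & Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33**, 1380–1403.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics* **58**, 71–120.

Kuruwita, C. N., Kulasekera, K. B. & Gallagher, C. M. (2011). Generalized varying coefficient models with unknown link function. *Biometrika* **98**, 701–710.

Lin, W. & Kulasekera, K. B. (2007). Identifiability of single-index models and additive-index models. *Biometrika* **94**, 496–501.

Lopez, O. (2008). Single-index regression models with right-censored responses. arXiv:0803.1112.

Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10**, 186–190.

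Schuster, E. F. (1969). Estimation of a probability density function and its derivatives. *Ann. Math. Statist.* **40**, 1187–1195.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vapnik, V. N. & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264–280.
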